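\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\bE{\mathbf E}\def\R{\mathbb R}\def\Q{\mathbb Q}
\def\cC{\mathcal C}\def\cG{\mathcal G}\def\cF{\mathcal F}\def\cK{\mathcal K}
\def\cS{\mathcal S}\def\cQ{\mathcal Q}\def\cU{\mathcal U}\def\cR{\mathcal R_{N,T}}
\def\tW{\widetilde W}\def\tu{\widetilde u}\def\la{\langle}\def\ra{\rangle}

\begin{document}

\title{A Critical Horizon for Decentralized Social Optima of Stable Linear Systems under Convex $g$-Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical agents who evaluate their costs on $[0,T]$ by a $g$-expectation and jointly minimize the sum. The forward dynamics are linear and stable, the state cost is convex and even, and $g$ is a convex radial function of the whole martingale integrand. Both functions have Lipschitz gradients. We assume a dissipativity condition or, in the linear quadratic entropic case, a risk parameter below the $H^\infty$ threshold. Decentralized strategies are shown to be asymptotically socially optimal up to the horizon $(\log N)/h$, where $h$ is the entropy rate of one agent's worst-case model. Beyond any larger multiple of $\log N$, unless an explicit coupling index vanishes, they lose a positive amount per agent and unit time, and so does every linear centralized strategy. For a nonzero index and weak risk aversion, we determine the centralized value asymptotically in every regime of $N$ and $T$. It is given by a Moreau envelope of $g$, and per unit time it tends to the risk-neutral value when $N$ and $T/\log N$ tend to infinity.
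\end{abstract}

\noindent{\bf Key words:} Forward-backward stochastic differential equation, $g$-expectation, social optima, long horizon, random energy model.

\noindent{\bf AMS subject classification:} 93E20, 49N80, 60H10, 93A14

\section{Introduction}

This section fixes the notation, explains where the question comes from, and formulates a \emph{long-horizon social optima problem under $g$-expectation}.

\subsection{Notation}

Let $W=(W_1,\dots,W_N)$ consist of independent $m$-dimensional Brownian motions on $(\Omega,\cF,\mathbb P)$, with augmented filtration $\{\cF_t\}$. A vector of $\R^{Nm}$ is viewed as $N$ blocks in $\R^m$. We write $|\cdot|$ for the Euclidean and operator norms, and
$$y^{(N)}=\frac1N\sum_{i=1}^Ny_i,\qquad (K*y)(t)=\int_0^tK(t-s)y(s)ds,\qquad \cR=\sqrt{T\log T}+\frac T{\sqrt N}.$$
Throughout, $T\ge2$ and $N\ge3$. The positive constants $c,C$ may change from line to line. They and the numbered constants depend only on the data $A,B,F,S,\sigma,\ell,\bar\gamma$ below, and not on $N$, $T$, $G$, $\gamma$ or $\beta$.

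\subsection{Motivation}

The basic result of mean field (MF) social optimization is that a large team loses almost nothing when each agent uses only its own information. It goes back to \cite{HCM} for linear quadratic (LQ) models; see \cite{Lacker} for nonlinear ones. For expected LQ costs it survives long horizons: \cite{WZZ} treats the infinite horizon, and \cite{BJ} proves convergence uniformly in time. Moreover, a linear feedback of the agent's state and the state-average is exactly optimal \cite{AM,HY}. The paper \cite{WHZ} obtains asymptotic optimality when a single adversary acts against the aggregated cost.

Wang, Wang and Xiong \cite[Section 1.2]{WWX} proposed to let \emph{each agent} evaluate its cost by Peng's $g$-expectation \cite{Peng}. The generator of agent $i$ then depends on the whole row $Z_{i\cdot}=(Z_{i1},\dots,Z_{iN})$. They analyzed a linear model whose generator contains no $Z$, and left the dependence on $Z$ and the nonlinear case open. Later, \cite{SS} allowed the agent's own integrand in a linear generator, optimizing over decentralized strategies. A maximum principle for robust MF control with entropic penalties, on a fixed horizon, is proved in \cite{DL}.

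We ask for how long decentralization remains optimal in the problem proposed in \cite{WWX}. Economists know that recursive preferences make the Pareto weights of the agents evolve at random \cite{DUW,Anderson}. Here the weight of an agent is the likelihood of its worst-case model. If this model has entropy rate $h$, then $N$ independent likelihoods stay spread out until time $(\log N)/h$ and afterwards concentrate on a few agents. This is the freezing transition of Derrida's random energy model \cite{Derrida}. After it, a planner can move the mean field in favor of those few agents. We prove that this mechanism determines the range of validity of decentralization.

\subsection{Problem formulation}

The agent $\mathcal A_i$, $1\le i\le N$, has a state in $\R^n$ and a backward state, given by
\begin{equation}\label{sys}\left\{\begin{aligned}
&dX_i=\big[AX_i+Bu_i+FX^{(N)}\big]dt+\sigma dW_i,\qquad dY_i=-g(Z_{i\cdot})dt+Z_{i\cdot}dW,\\
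&X_i(0)=0,\qquad Y_i(T)=\cC_i(u):=\int_0^T\Big[\ell\big(X_i-SX^{(N)}\big)+\frac12|u_i|^2\Big]dt.
\end{aligned}\right.\end{equation}
The matrices are constant. Fix $\bar\gamma>0$ and assume the following.
\begin{description}
\item[(A1)] $A$ and $A+F$ are Hurwitz. The function $\ell$ is convex and even, $\ell(0)=0$, and $\nabla\ell$ is $L$-Lipschitz.
\item[(A2)] $g(z)=G(|z|)$, where $G:\R\to\R$ is convex and even, $G(0)=0$, and $G'$ is $\gamma$-Lipschitz with $0<\gamma\le\bar\gamma$.
\item[(A3)] One of two conditions holds.

(a) $A+A^\top\le-2\alpha I$ with $\alpha>0$ and $\alpha^2>Lb_0$, where $b_0=|B|^2+\bar\gamma|\sigma|^2$.

(b) $\ell(x)=\frac12\la Qx,x\ra$ with $Q>0$, $G(s)=\frac\gamma2s^2$, and $\bar\gamma<\gamma^*$. Here the $H^\infty$ threshold $\gamma^*$ is the supremum of the $\beta\ge0$ for which
\begin{equation}\label{ric}
\dot P=A^\top P+PA+Q-P(BB^\top-\beta\sigma\sigma^\top)P,\qquad P(0)=0
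\end{equation}
has a bounded solution on $[0,\infty)$.
\end{description}

Let $k=g^*$ be the convex conjugate of $g$. For a bounded progressively measurable $\theta$ with values in $\R^{Nm}$, let $\mathbb P^\theta$ be the Girsanov measure under which $W$ has drift $\theta$. Let $\Theta$ be the set of such $\theta$ with $\E^\theta\int_0^Tk(\theta)dt<\infty$. To avoid integrability restrictions on the strategies, we define
\begin{equation}\label{dual}
Y_i(0)=\sup_{\theta\in\Theta}\E^\theta\Big[\cC_i(u)-\int_0^Tk(\theta)dt\Big],\qquad J(u)=\frac1N\sum_{i=1}^NY_i(0).
\end{equation}
This is the usual solution of the backward equation when $G$ is Lipschitz and $\cC_i(u)\in L^2$ \cite{EPQ}. For $G(s)=\frac\gamma2s^2$ it equals $\gamma^{-1}\log\E e^{\gamma\cC_i(u)}$ \cite{BD}.

We consider three sets $\cU^d\subset\cU^a\subset\cU^c$ of square integrable, progressively measurable strategies. In the decentralized set $\cU^d$, $u_i$ is adapted to $W_i$. In $\cU^a$ it is adapted to $W_i$ and the average noise $W^{(N)}$. In the centralized set $\cU^c$ it is adapted to $W$.

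\medskip
\textbf{Problem 1.} Determine the infima $V^d\ge V^a\ge V^c$ of $J$ over these sets when $N$ and $T$ are both large.

\begin{definition}
Let $N\to\infty$ and $T=T_N$. A sequence of strategies $u$ is asymptotically optimal if $(J(u)-V^c)/T\to0$.
\end{definition}

\begin{remark}\label{linear}
Call $u$ linear if $u_i(t)=c_i(t)+\sum_j\int_0^tK_{ij}(t,s)dW_j(s)$ with deterministic $c_i,K_{ij}$. This includes all centralized linear state feedbacks. The functional $J$ is convex and invariant under relabeling of the agents. Averaging a linear strategy over all relabelings gives an element of $\cU^a$. Hence every linear strategy costs at least $V^a$.
\end{remark}

The answer involves three functions of a parameter $\beta\in[0,\gamma]$, computed in Section 2 from a one-agent problem: a value $\rho(\beta)$, an entropy rate $h(\beta)$ and a coupling index $\kappa(\beta)$. The parameter $\gamma$ corresponds to $g$, and $0$ to risk neutrality. Under (A1)--(A3), let $N\to\infty$ and $T/\log N\to\tau$. Theorem \ref{T2} shows that
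$$\text{asymptotically optimal decentralized strategies exist}\iff \tau\le1/h(\gamma)\ \text{ or }\ \kappa(\gamma)=0.$$
If moreover $\kappa(0)>0$ and $\gamma$ is small, Theorem \ref{T3} gives, for large $N$ and all $T$,
$$V^c=\min_{0<\beta\le\gamma}\Big\{T\rho(\beta)+\Big(\frac1\beta-\frac1\gamma\Big)\log N\Big\}+O(\cR),$$
whereas $V^d=T\rho(\gamma)+O(\cR)$. On horizons much longer than $\log N$, coordination then removes the entire risk premium.

The proof has three parts.
\begin{itemize}
\item We solve the one-agent problem for the Moreau envelopes of $g$, uniformly in $T$.
\item We read $J$ as a game in which an adversary secretly draws one agent. The planner can learn at most $\log N$ units of information about the draw, and we convert the rest of the adversary's entropy into a gain for the planner. As in \cite{AuM}, we use that the posterior is a martingale with bounded quadratic variation. No estimate on $Z_{ij}$ is needed.
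\item We obtain lower bounds from an adversary who stays just below the level of detection.
\end{itemize}
These parts occupy Sections 2, 3 and 4. The main theorems are in Section 4.3, and Section 5 concludes.

\section{Auxiliary forward-backward system}

Assumptions (A1)--(A3) are in force from now on. For $0<\beta\le\gamma$ put
$$\lambda_\beta=\frac1\beta-\frac1\gamma,\qquad k_\beta=k+\frac{\lambda_\beta}2|\cdot|^2,\qquad g_\beta=k_\beta^*,\qquad \vartheta_\beta=\nabla g_\beta,$$
and put $g_0=0$, $\vartheta_0=0$. Thus $g_\gamma=g$, and $g_\beta$ is a Moreau envelope of $g$. In case (b), $g_\beta(z)=\frac\beta2|z|^2$. The functions $k_\beta,g_\beta$ are radial, and we use the same symbols on $\R^m$ and $\R^{Nm}$. Since $k_\beta$ is $\beta^{-1}$-strongly convex, $\vartheta_\beta$ is odd and $\beta$-Lipschitz, and
\begin{equation}\label{fen}
\la z,\theta\ra-k_\beta(\theta)\le g_\beta(z)-\frac1{2\beta}|\theta-\vartheta_\beta(z)|^2,
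\end{equation}
with equality at $\theta=\vartheta_\beta(z)$. The identity $\vartheta_{\beta'}(z)=\vartheta_\beta\big(z+(\lambda_\beta-\lambda_{\beta'})\vartheta_{\beta'}(z)\big)$ gives
\begin{equation}\label{lipb}
|\vartheta_\beta(z)-\vartheta_{\beta'}(z)|\le|\beta-\beta'||z|.
\end{equation}
Given a field $\psi$, define the drifts
$$a(t,x)=Ax-BB^\top\psi(t,x),\qquad b(t,x)=a(t,x)+\sigma\vartheta_\beta(\sigma^\top\psi(t,x)).$$
Let $\tW$ be an $m$-dimensional Brownian motion in some filtration $\{\cG_t\}$. The auxiliary system is
\begin{equation}\label{aux}
d\eta=b(t,\eta)dt+\sigma d\tW,\qquad \psi(t,x)=\E_{t,x}\int_t^Te^{A^\top(s-t)}\nabla\ell(\eta(s))ds,
\end{equation}
where $\E_{t,x}$ refers to $\eta(t)=x$. Its stationary version has $T=\infty$ and a time-independent field. We denote its objects by $\bar\psi,\bar b,\bar\eta$.

\begin{proposition}\label{P1}
For $\beta\in[0,\gamma]$, system \eqref{aux} and its stationary version have continuous solutions $\psi,\bar\psi$ that are odd and $C$-Lipschitz in $x$, and
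\begin{equation}\label{turn}
|\psi(t,x)-\bar\psi(x)|\le Ce^{-c(T-t)}(1+|x|),\qquad |\bar\psi_\beta(x)-\bar\psi_{\beta'}(x)|\le C|\beta-\beta'|(1+|x|).
\end{equation}
There is $c_0>0$ such that, if continuous paths satisfy $\frac d{dt}(x-y)=b(t,x)-b(t,y)+f$, then
\begin{equation}\label{stab}
|x(t)-y(t)|\le Ce^{-c_0(t-s)}|x(s)-y(s)|+C\int_s^te^{-c_0(t-r)}|f(r)|dr,\qquad s\le t.
\end{equation}
The same holds with $a$ or $\bar b$ in place of $b$.
\end{proposition}

\begin{proof}
\emph{Case (a).} Let $\omega=(\alpha^2-Lb_0)^{1/2}$ and $\mu=L/(\alpha+\omega)$, so that $b_0\mu=\alpha-\omega$. Consider continuous fields that are odd and $\mu$-Lipschitz in $x$. For each of them,
$$\la b(t,x)-b(t,y),x-y\ra\le-\omega|x-y|^2,$$
and likewise for $a$. This gives \eqref{stab}, with rate $\omega$ and constant $1$, and $\E_{t,x}|\eta(s)|\le|x|+C$. Let $\Gamma\psi$ be the last expression in \eqref{aux}. It is odd, with Lipschitz constant at most $L\int_0^\infty e^{-(\alpha+\omega)s}ds=\mu$.

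For $\nu\in\{0,\omega/2\}$ set $\|\psi\|_\nu=\sup_{t,x}e^{\nu(T-t)}|\psi(t,x)|/(K+|x|)$. The processes of two fields, started from $(t,x)$, satisfy
$$\E|\eta(s)-\eta'(s)|\le b_0\|\psi-\psi'\|_\nu(K+|x|+C)\int_t^se^{-\omega(s-r)-\nu(T-r)}dr.$$
Multiplying by $Le^{-\alpha(s-t)}$ and integrating, we get
$$\|\Gamma\psi-\Gamma\psi'\|_\nu\le\frac{\alpha-\omega}{\alpha-\nu}\Big(1+\frac CK\Big)\|\psi-\psi'\|_\nu.$$
For large $K$ this is a contraction, uniformly in $T$, which yields $\psi$. The stationary map is treated in the same way with $\nu=0$. The difference $\bar\psi-\Gamma\bar\psi$ is the tail of the integral after time $T$, so $\|\bar\psi-\Gamma\bar\psi\|_{\omega/2}\le C$. This proves the first bound in \eqref{turn}. By \eqref{lipb}, changing $\beta$ to $\beta'$ changes the stationary map by at most $C|\beta-\beta'|$ in $\|\cdot\|_0$. This proves the second.

\emph{Case (b).} We use a standard result of $H^\infty$ control \cite[Chapter 4]{BB}. For $A$ Hurwitz, $Q>0$ and $0\le\beta<\gamma^*$, the solution of \eqref{ric} increases to an equilibrium $P_\beta>0$, and $A-(BB^\top-\beta\sigma\sigma^\top)P_\beta$ is Hurwitz.

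The stabilizing equilibrium is unique, so it is analytic in $\beta$ by the implicit function theorem. Dini's theorem and linearization at $P_\beta$ give $|P(s)-P_\beta|\le Ce^{-cs}$ uniformly in $\beta\in[0,\bar\gamma]$. Put $\psi(t,x)=P(T-t)x$ and $\bar\psi(x)=P_\beta x$. Then \eqref{turn} holds, and It\^o's formula for $e^{A^\top s}\psi(s,\eta(s))$ gives \eqref{aux}. The matrix $A_1=A-BB^\top P_\beta$ is Hurwitz because $A_1^\top P_\beta+P_\beta A_1\le-Q$. So each drift matrix is a Hurwitz matrix plus a perturbation with bounded time integral, and Gronwall's inequality gives \eqref{stab}.
\end{proof}

From now on $\eta(0)=0$, and $\bar\eta$ has its invariant law, which exists and is unique by \eqref{stab}. Define
$$\cK(t)=(I-S)e^{(A+F)t}B-e^{At}B,\qquad \pi(t,x)=\E_{t,x}\int_t^T\cK(s-t)^\top\nabla\ell(\eta(s))ds,$$
and let $\bar\pi(x)$ be the stationary analogue. Both fields are odd and $C$-Lipschitz. By Fubini's theorem and the Markov property, every square integrable $\cG_t$-adapted $y$ satisfies
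\begin{equation}\label{adj}\begin{aligned}
\E\int_0^T\la\nabla\ell(\eta),(e^{A\cdot}B)*y\ra dt&=\E\int_0^T\la B^\top\psi(t,\eta),y\ra dt,\\
\E\int_0^T\la\nabla\ell(\eta),\cK*y\ra dt&=\E\int_0^T\la\pi(t,\eta),y\ra dt.
\end{aligned}\end{equation}
For $p\in\R^n$ and $z=\sigma^\top p$, let $\mathcal L_\beta(x,p)=\ell(x)+\frac12|B^\top p|^2-\la z,\vartheta_\beta(z)\ra+g_\beta(z)$. For $\beta>0$ the last two terms add up to $-k_\beta(\vartheta_\beta(z))$. Set
$$U_T(\beta)=\E\int_0^T\mathcal L_\beta(\eta,\psi(t,\eta))dt,\qquad H_T(\beta)=\frac12\E\int_0^T|\vartheta_\beta(\sigma^\top\psi(t,\eta))|^2dt,$$
\begin{equation}\label{rhk}
\rho(\beta)=\E\mathcal L_\beta(\bar\eta,\bar\psi(\bar\eta)),\qquad h(\beta)=\frac12\E|\vartheta_\beta(\sigma^\top\bar\psi(\bar\eta))|^2,\qquad\kappa(\beta)=\E|\bar\pi(\bar\eta)|^2.
\end{equation}

\begin{remark}\label{index}
The index $\kappa$ measures whether the population can help one agent through the mean field. For the classical tracking model $F=0$, $S=sI$, we have $\bar\pi=-sB^\top\bar\psi$. Then $\kappa>0$ exactly when $s\neq0$ and the one-agent control $-B^\top\bar\psi(\bar\eta)$ is not almost surely zero.
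\end{remark}

\begin{lemma}\label{erg}
{\rm(i)} $\E[|\eta(t)|^j\mid\cG_s]\le C(1+|\eta(s)|^j)$ for $s\le t$ and $1\le j\le4$, and likewise for the drift $a$. Also $\E\exp\big(r\int_0^T|\eta|^2dt\big)\le e^{CrT}$ for $0\le r\le c$.

{\rm(ii)} If $|\chi(x)-\chi(y)|\le C(1+|x|+|y|)|x-y|$, then
$$\big|\E[\chi(\eta(t))\mid\cG_s]-\E\chi(\eta(t))\big|\le Ce^{-c_0(t-s)}(1+|\eta(s)|^2).$$

{\rm(iii)} The functions $\rho,h,\kappa$ are bounded by $C$ and $C$-Lipschitz, $h(\beta)\le C\beta^2$, and
$$|U_T-T\rho|\le C,\qquad|H_T-Th|\le C\beta^2,\qquad\int_0^T\big|\E|\pi(t,\eta(t))|^2-\kappa\big|dt\le C.$$
\end{lemma}

\begin{proof}
Let $dO=-Odt+\sigma d\tW$ with $O(s)=\eta(s)$. Then \eqref{stab} applies to $\eta$ and $O$ with $|f|\le C|O|$. So (i) follows from the same bounds for the Ornstein--Uhlenbeck process. By (i) and \eqref{stab}, $|\E_{s,x}\chi(\eta(t))-\E_{s,0}\chi(\eta(t))|\le Ce^{-c_0(t-s)}(1+|x|^2)$, which gives (ii).

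For (iii), drive all processes by the same Brownian motion and use \eqref{lipb}, \eqref{turn} and \eqref{stab}. The $L^2$ distance between $\eta(t)$ and $\bar\eta(t)$ is at most $C(e^{-ct}+e^{-c(T-t)})$. The distance between the stationary processes for $\beta$ and $\beta'$ is at most $C|\beta-\beta'|$. Starting the processes from a common point shows that \eqref{turn} also holds for $\pi,\bar\pi$. Finally, the integrands in \eqref{rhk} satisfy the condition in (ii), with an extra factor $\beta^2$ in the case of $h$.
\end{proof}

We now attach a copy of this system to each agent. Let
$$d\xi_i=a(t,\xi_i)dt+\sigma dW_i,\qquad\xi_i(0)=0,$$
$$p_i=\psi(t,\xi_i),\qquad\tu_i=-B^\top p_i,\qquad z_i=\sigma^\top p_i,\qquad\theta_i^*=\vartheta_\beta(z_i),$$
and $\cC_i^0=\int_0^T[\ell(\xi_i)+\frac12|\tu_i|^2]dt$. The strategy $\tu=\tu^\beta$ is decentralized. Let $\hat z_i,\hat\theta_i\in\R^{Nm}$ have $i$th blocks $z_i,\theta_i^*$ and all other blocks zero. Since $\hat\theta_i$ grows linearly in $\sup_{s\le t}|W_i(s)|$, Bene\v s' criterion gives an equivalent measure $\Q_i$ under which $W$ has drift $\hat\theta_i$. Under $\Q_i$, the process $\xi_i$ is the process $\eta$ driven by $\tW_i=W_i-\int_0^\cdot\theta_i^*dt$.

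\begin{proposition}\label{P2}
For $\beta>0$ and every progressively measurable $\theta$ with square integrable paths,
\begin{equation}\label{ver}
\cC_i^0-\int_0^Tk_\beta(\theta)dt\le U_T(\beta)+\int_0^T\la\hat z_i,dW-\theta dt\ra-\frac1{2\beta}\int_0^T|\theta-\hat\theta_i|^2dt.
\end{equation}
\end{proposition}

\begin{proof}
Work under $\Q_i$ and drop the index $i$. Let $\mathsf D$ be the Malliavin derivative with respect to $\tW$. The coefficients are Lipschitz, so $\xi,\tu,z,\theta^*$ have bounded derivatives \cite{Nualart}. With $y=B\mathsf D_s\tu+\sigma\mathsf D_s\theta^*$ we have
$$\mathsf D_s\xi(t)=e^{A(t-s)}\sigma+\int_s^te^{A(t-r)}y(r)dr.$$
Let $\Psi=\int_0^T\mathcal L_\beta(\xi,p)dt$. Since $\nabla g_\beta(z)=\theta^*$, the chain rule gives $\mathsf D_s\Psi=\int_s^T[\nabla\ell(\xi)^\top\mathsf D_s\xi-p^\top y]dt$. By \eqref{aux}, the terms containing $y$ cancel in conditional expectation, and $\E^{\Q_i}[\mathsf D_s\Psi\mid\cF_s]=p(s)^\top\sigma$. The Clark--Ocone formula yields $\Psi=U_T(\beta)+\int_0^T\la z,d\tW\ra$, that is,
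$$\cC_i^0=U_T(\beta)+\int_0^T\la\hat z_i,dW\ra-\int_0^Tg_\beta(\hat z_i)dt.$$
Now apply \eqref{fen}, noting that $\vartheta_\beta(\hat z_i)=\hat\theta_i$.
\end{proof}

Define
$$\Phi(x)=\inf_{0<\beta\le\gamma}\{\rho(\beta)+\lambda_\beta x\},\qquad x\ge0.$$

\begin{proposition}\label{P3}
For $\beta,\beta'\in(0,\gamma]$,
\begin{equation}\label{tang}
\rho(\beta')\ge\rho(\beta)+\Big(\frac1\beta-\frac1{\beta'}\Big)h(\beta).
\end{equation}
The functions $\rho$ and $h$ are nondecreasing, $\Phi$ is continuous, and $\Phi(0)=\rho(0)$. The infimum defining $\Phi(x)$ is attained at $\gamma$ if $x\ge h(\gamma)$, and at $\beta$ if $x=h(\beta)$.
\end{proposition}

\begin{proof}
Let $\Q_1$ and $\hat\theta_1$ correspond to $\beta$. By convexity and \eqref{adj},
$$\E^{\Q_1}\cC_1^0(\beta')\ge\E^{\Q_1}\cC_1^0(\beta)=U_T(\beta)+\E^{\Q_1}\int_0^Tk_\beta(\hat\theta_1)dt.$$
By \eqref{ver} for $\beta'$, the left side is at most $U_T(\beta')+\E^{\Q_1}\int_0^Tk_{\beta'}(\hat\theta_1)dt$. Dividing by $T\to\infty$ gives \eqref{tang}, and so $\rho$ is nondecreasing. Exchanging $\beta,\beta'$ and adding shows that $h$ is nondecreasing. The statements on minimizers are rearrangements of \eqref{tang}. Finally, $\Phi$ is finite, concave and upper semicontinuous on $[0,\infty)$, hence continuous.
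\end{proof}

\section{Stochastic optimal control problem for the planner}

We first isolate the effect of the mean field and then construct a strategy that exploits it.

\subsection{Variation of the state}

Fix $\beta$. For $u\in\cU^c$ let $\delta u_i=u_i-\tu_i$. Solving the linear equations in \eqref{sys} gives
\begin{equation}\label{dec}
X_i-SX^{(N)}=\xi_i+(e^{A\cdot}B)*\delta u_i+\zeta,\qquad\zeta=\zeta^0+\cK*\delta u^{(N)},
\end{equation}
where $\zeta^0=(I-S)(e^{(A+F)\cdot}F)*\xi^{(N)}-S\xi^{(N)}$. The term $\zeta$ is the same for all agents. By (A1), these convolutions are bounded on $L^2(0,T)$ uniformly in $T$.

\subsection{Coordinated strategy}

Let $\xi_j^s(t)$, $t\ge s$, solve the equation of $\xi_j$ restarted from $0$ at time $s$. Let $\mathcal W$ be the set of progressively measurable processes $w$ whose values are probability vectors in $\R^N$. For $\varepsilon\in(0,\frac12]$ put $\Delta=c_0^{-1}\log(1/\varepsilon)$, and define
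\begin{equation}\label{strat}
u_i^w=\tu_i+v,\qquad v(t)=-\varepsilon\mathbf 1_{\{t\ge\Delta\}}\sum_{j=1}^Nw_j(t-\Delta)\,\pi\big(t,\xi_j^{t-\Delta}(t)\big).
\end{equation}
Each agent acts as if its generator were $g_\beta$. It then adds one broadcast signal $v$, which helps the agents selected by $w$.

\begin{proposition}\label{up}
There are $N_0$ and $c_1>0$ such that the following hold for $N\ge N_0$.

{\rm(i)} $J(\tu^\gamma)\le U_T(\gamma)+CT/\sqrt N$.

{\rm(ii)} Let $0<\beta<\gamma$ satisfy $\gamma-\beta\le c_1\kappa(\beta)^2$, and take $\varepsilon=\sqrt{c_1}\,\kappa(\beta)$. Then
$$\min_{w\in\mathcal W}J(u^w)\le T\rho(\beta)+\lambda_\beta\log N+C\big(\sqrt T+T/\sqrt N\big).$$
\end{proposition}

\begin{proof}
We prove (ii) in five steps and obtain (i) at the end. The constants $C$ do not depend on $c_1$, which is chosen last.

\emph{Step I: minimax.} We have $J(u^w)=\sup\mathcal J(w;\theta_1,\dots,\theta_N)$ over $\Theta^N$, where
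$$\mathcal J=\frac1N\sum_{i=1}^N\E^{\theta_i}\Big[\cC_i(u^w)-\int_0^Tk(\theta_i)dt\Big].$$
The set $\mathcal W$ is convex and weakly compact in $L^2$, and $u^w$ is affine in $w$. So $\mathcal J$ is finite, convex and, by dominated convergence, norm continuous in $w$. It is therefore weakly lower semicontinuous.

A mixture of $\mathbb P^\theta$ and $\mathbb P^{\theta'}$ has as its drift the convex combination of $\theta$ and $\theta'$ weighted by their contributions to the density. Hence $\{\mathbb P^\theta:\theta\in\Theta\}$ is convex and, since $k$ is convex, $\mathcal J$ is concave in the measures. These are the hypotheses of Ky Fan's theorem \cite{Fan}, which gives $\min_w\sup_\theta\mathcal J=\sup_\theta\min_w\mathcal J$. We may thus fix $\theta_1,\dots,\theta_N$ and choose $w$ depending on them.

On $\{1,\dots,N\}\times\Omega$, draw an index $\iota$ uniformly and then a sample from $\mathbb P^{\theta_\iota}$. Write $\bE$ for the expectation and $\|y\|^2=\bE\int_0^T|y|^2dt$. Let $\Lambda_i$ be the density process of $\mathbb P^{\theta_i}$. We choose
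$$w_i(t)=\frac{\Lambda_i(t)}{\sum_j\Lambda_j(t)},$$
the conditional probability of $\{\iota=i\}$ given $\cF_t$. Put $f=\theta_\iota-\hat\theta_\iota$, with blocks $f_j$.

\emph{Step II: information.} The density $\Lambda^{(N)}$ corresponds to the drift $\bar\theta=\sum_iw_i\theta_i$. By Girsanov's theorem,
$$\tfrac12\|\theta_\iota\|^2-\tfrac12\|\bar\theta\|^2=\bE\log\Lambda_\iota(T)-\bE\log\Lambda^{(N)}(T)=\bE\log(Nw_\iota(T))\le\log N.$$
Moreover $\bar\theta=\bE[f\mid\cF_t]+(w_i\theta_i^*)_{i\le N}$, with $|\theta_i^*|\le C\beta|\xi_i|$ and $\bE\sum_iw_i^2|\xi_i|^2=\bE[w_\iota|\xi_\iota|^2]$. Young's inequality and the identity $(\lambda_\beta+\gamma\lambda_\beta^2)\beta^2=\gamma-\beta$ give
$$\frac{\lambda_\beta}2\|\bar\theta\|^2\le\Big(\frac{\lambda_\beta}2+\frac1{4\gamma}\Big)\|f\|^2+C(\gamma-\beta)\bE\int_0^Tw_\iota|\xi_\iota|^2dt.$$
Take expectations in \eqref{ver} and use $k=k_\beta-\frac12\lambda_\beta|\cdot|^2$. We obtain
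\begin{equation}\label{info}
\bE\Big[\cC_\iota^0-\int_0^Tk(\theta_\iota)dt\Big]\le U_T(\beta)+\lambda_\beta\log N-\frac{\|f\|^2}{4\bar\gamma}+C(\gamma-\beta)\bE\int_0^Tw_\iota|\xi_\iota|^2dt.
\end{equation}

\emph{Step III: the posterior moves slowly.} The process $\tW=W-\int_0^\cdot\theta_\iota dt$ is a Brownian motion for $\cG_t=\sigma(\iota)\vee\cF_t$. In terms of $\tW$, the process $\xi_\iota$ has drift $b(t,\xi_\iota)+\sigma f_\iota$, and $\xi_j$ has drift $a(t,\xi_j)+\sigma f_j$ for $j\ne\iota$. Let $\eta$ be driven by $\tW_\iota$. Let $\widetilde\xi_j^s$ be defined like $\xi_j^s$, with $\tW_j$ in place of $W_j$. Put
$$\varphi(t)=\int_0^te^{-c_0(t-r)}|f(r)|dr,\qquad\text{so that }\|\varphi\|\le C\|f\|.$$
By \eqref{stab} and the Cauchy--Schwarz inequality, for all $y\in\R^N$,
\begin{equation}\label{cmp}
|\xi_\iota(t)-\eta(t)|\le C\varphi(t),\qquad\sum_{j\ne\iota}|y_j||\xi_j^s(t)-\widetilde\xi_j^s(t)|\le C|y|\varphi(t).
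\end{equation}
Given $\cG_s$, the variables $\widetilde\xi_j^s(t)$, $j\neq\iota$, are independent of each other and of $\eta(t)$. They have bounded second moments, and they are symmetric because $a$ is odd. Taking $s=0$ and $y_j=1/N$, we get
\begin{equation}\label{mf}
\|\xi_\iota\|^2\le C(T+\|f\|^2),\qquad\|\zeta^0\|^2\le C\|\xi^{(N)}\|^2\le\frac CN(T+\|f\|^2).
\end{equation}
Set
$$q(t)=\bE|w(t)|^2=\bE w_\iota(t),\qquad\cQ=\int_0^Tq(t)dt,\qquad\cS=\cQ+\sqrt T+\|f\|^2.$$
We claim that
\begin{equation}\label{frz}
\bE\int_0^T(w_\iota+|w|^2)(1+|\eta|^2)dt\le C(\cQ+\sqrt T).
\end{equation}
The process $w$ is an $\cF_t$-martingale under $\bE$. So $q$ is nondecreasing, $q\le1$, and $\bE|w(t)-w(s)|^2=q(t)-q(s)$. Let $y$ be $w_\iota$ or $|w|^2$. Then $y(0)=1/N$ and $|y(t)-y(s)|\le2|w(t)-w(s)|$. Write $\chi_t=|\eta(t)|^2-\bE|\eta(t)|^2$ and $t_l=(t-l)^+$. Lemma \ref{erg}(i),(ii) give
$$\bE[y(t)\chi_t]=\sum_{0\le l<t}\bE\big[(y(t_l)-y(t_{l+1}))\bE[\chi_t\mid\cG_{t_l}]\big]\le C\sum_{l\ge0}e^{-c_0l}\big(q(t_l)-q(t_{l+1})\big)^{1/2}.$$
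Since $\int_0^T(q(t_l)-q(t_{l+1}))dt\le1$, the integral of the right side is at most $C\sqrt T$. This proves \eqref{frz}. By \eqref{cmp} and $\gamma-\beta\le\varepsilon^2$, the last term of \eqref{info} is now at most $C\varepsilon^2\cS$.

\emph{Step IV: the gain from the signal.} Let $t\ge\Delta$ and $s=t-\Delta$. The processes $\xi_\iota^s$ and $\xi_\iota$ solve the same equation, so $|\xi_\iota^s(t)-\xi_\iota(t)|\le C\varepsilon|\xi_\iota(s)|$ by \eqref{stab}. Also $\varepsilon\varphi(s)\le\varphi(t)$. With \eqref{cmp}, this gives
$$-\frac{v(t)}\varepsilon=w_\iota(s)\pi(t,\eta(t))+\sum_{j\ne\iota}w_j(s)\pi(t,\widetilde\xi_j^s(t))+R(t),$$
$$|R(t)|\le C|w(s)|\varphi(t)+C\varepsilon w_\iota(s)|\eta(s)|.$$
Given $\cG_s$, the sum over $j\ne\iota$ is centered, is independent of $\eta(t)$, and has second moment at most $C|w(s)|^2$. Conditioning on $\cG_s$ and using Lemma \ref{erg}(i) and \eqref{frz}, we find
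$$\|v\|^2\le C\varepsilon^2\cS,\qquad\bE\int_{[\Delta,T]}|\pi(t,\eta)||R|dt\le C\|f\|\sqrt\cS+C\varepsilon\cS.$$
For the main term, Lemma \ref{erg}(ii),(iii) and \eqref{frz} give
$$\bE\int_{[\Delta,T]}w_\iota(s)|\pi(t,\eta(t))|^2dt\ge\int_{[\Delta,T]}q(s)\bE|\pi(t,\eta(t))|^2dt-C\varepsilon\cS\ge\kappa(\beta)(\cQ-\Delta)-C-C\varepsilon\cS.$$
This also holds when $\Delta>T$ and the interval is empty, since $\cQ\le T$. As $\varepsilon\Delta\le C$, we conclude that
\begin{equation}\label{gain}
\bE\int_0^T\la\pi(t,\eta),v\ra dt\le-\varepsilon\kappa(\beta)\cQ+C+C\varepsilon^2\cS+C\varepsilon\|f\|\sqrt\cS.
\end{equation}

\emph{Step V: conclusion.} Let $y=(e^{A\cdot}B+\cK)*v$. By \eqref{dec} and Taylor's formula,
$$\cC_\iota(u^w)-\cC_\iota^0\le\int_0^T\big[\la\nabla\ell(\xi_\iota),y+\zeta^0\ra-\la B^\top\psi(t,\xi_\iota),v\ra+C(|y|^2+|\zeta^0|^2+|v|^2)\big]dt.$$
Replace $\xi_\iota$ by $\eta$ in the terms linear in $v$, and apply \eqref{adj}. Bound the terms with $\zeta^0$ by \eqref{mf}. This yields
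\begin{equation}\label{tay}
\bE[\cC_\iota(u^w)-\cC_\iota^0]\le\bE\int_0^T\la\pi(t,\eta),v\ra dt+C\|f\|\|v\|+C\|v\|^2+\frac{C(T+\|f\|^2)}{\sqrt N}.
\end{equation}
Combine \eqref{info}, \eqref{gain} and \eqref{tay}. By Young's inequality, for $N_0$ large,
$$\mathcal J\le U_T(\beta)+\lambda_\beta\log N+C+\frac{CT}{\sqrt N}-\varepsilon\kappa(\beta)\cQ-\frac{\|f\|^2}{8\bar\gamma}+C\varepsilon^2\big(\cQ+\sqrt T+\|f\|^2\big).$$
Since $\kappa$ is bounded, we can choose $c_1$ so small that $\varepsilon\le\frac12$, $C\varepsilon\le\kappa(\beta)$ and $C\varepsilon^2\le1/(8\bar\gamma)$. The terms in $\cQ$ and $\|f\|^2$ then have a nonpositive sum, and (ii) follows.

For (i), take $\beta=\gamma$ and $v=0$, and add \eqref{info} and \eqref{tay}.
\end{proof}

\section{Asymptotic optimality and the critical horizon}

We now bound the social cost from below and then combine the two sides.

\subsection{Representation of social cost}

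In this section $\bE$, $\Lambda_i$, $w$, $q$ and $\|\cdot\|$ are defined as in Section 3, with $\Q_i$ in place of $\mathbb P^{\theta_i}$. Call $u\in\cU^c$ \emph{competitive} if $J(u)\le U_T(\gamma)$. The lower bounds on the values that we seek are automatic for the other strategies.

\begin{lemma}\label{L1}
Let $u$ be competitive and $\beta\in[0,\gamma]$. Then, for every $i$,
\begin{equation}\label{apr}
\frac1N\sum_{j=1}^N\E^{\Q_i}\int_0^T|\delta u_j|^2dt\le CT,\qquad\|\zeta^0\|^2\le\frac{CT}N,\qquad\|\zeta\|^2\le CT.
\end{equation}
With the convention $\lambda_0H_T(0)=0$,
\begin{equation}\label{rep}
J(u)\ge U_T(\beta)+\lambda_\beta H_T(\beta)+\bE\int_0^T\la\nabla\ell(\xi_\iota),\zeta\ra dt.
\end{equation}
\end{lemma}

\begin{proof}
Use in \eqref{dual} the drift $\hat\theta_i$, set to zero after its norm first reaches a level $l$, and let $l\to\infty$. Since $\cC_j\ge0$, $k\ge0$ and $k(0)=0$, monotone convergence gives
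$$Y_j(0)\ge\E^{\Q_i}\Big[\cC_j(u)-\int_0^Tk(\hat\theta_i)dt\Big]\qquad\text{for all }i,j.$$
We have $k(\hat\theta_i)\le\beta|z_i|^2$, so averaging over $j$ gives the first bound in \eqref{apr}. Under $\Q_i$ the $\xi_j$ are independent and centered, which gives the second. The third follows from \eqref{dec}.

By \eqref{dec} and convexity,
$$\cC_i(u)\ge\cC_i^0+\int_0^T\big[\la\nabla\ell(\xi_i),(e^{A\cdot}B)*\delta u_i+\zeta\ra+\la\tu_i,\delta u_i\ra\big]dt.$$
The two terms displaying $\delta u_i$ cancel under $\E^{\Q_i}$ by \eqref{adj}. Take $j=i$ above and average over $i$ to get \eqref{rep}.
\end{proof}

\subsection{Estimates of the coupling term}

The first estimate shows that the planner gains nothing while it cannot identify $\iota$.

\begin{lemma}\label{L2}
There is $s_0\in(0,1]$ such that, for competitive $u$, $\beta\in(0,\gamma]$ and $s\in[0,s_0]$,
\begin{equation}\label{hid}
J(u)\ge U_T(\beta)+\lambda_\beta H_T(\beta)-CT\exp\Big\{-\frac s8\big(\log N-Th(\beta)\big)+Cs^2\beta^2T\Big\}.
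\end{equation}
Moreover, $J(u)\ge U_T(0)-CT/\sqrt N$.
\end{lemma}

\begin{proof}
Let $M=\sum_iw_i\nabla\ell(\xi_i)=\bE[\nabla\ell(\xi_\iota)\mid\cF_t]$. Since $\zeta$ is $\cF_t$-adapted, the last term of \eqref{rep} is at least $-C\sqrt T\|M\|$. The reflection $W_1\mapsto-W_1$ changes the sign of $\xi_1$ and preserves every $\Lambda_j$. Together with exchangeability, this gives
$$\bE|M(t)|^2=\E^{\Q_1}\la\nabla\ell(\xi_1),M\ra=\E^{\Q_1}\big[w_1|\nabla\ell(\xi_1)|^2\big]\le Cq(t)^{1/2}\le Cq(T)^{1/2}.$$
For $\beta=0$ we have $w_1=1/N$, so $\|M\|^2\le CT/N$. This proves the last assertion.

Let $\beta>0$, and evaluate all densities at time $T$. By exchangeability and Jensen's inequality, $\E^{\Q_1}(\Lambda^{(N)})^{-s}=\E(\Lambda^{(N)})^{1-s}\le1$. Hence
$$q(T)\le\E^{\Q_1}\Big(\frac{\Lambda_1}{N\Lambda^{(N)}}\Big)^{s/2}\le\big(N^{-s}\E^{\Q_1}\Lambda_1^s\big)^{1/2}.$$
Now $\log\Lambda_1=\int_0^T\la\theta_1^*,d\tW_1\ra+\frac12\int_0^T|\theta_1^*|^2dt$. Applying \eqref{stab} to Cameron--Martin shifts gives $|\mathsf D_r\theta_1^*(t)|\le C\beta e^{-c_0(t-r)}$. By the Clark--Ocone formula and Lemma \ref{erg}(i),
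$$\log\Lambda_1=H_T(\beta)+\int_0^T\la y,d\tW_1\ra,\qquad|y|\le C\beta(1+|\xi_1|).$$
For $s_0$ small, the Cauchy--Schwarz inequality and Lemma \ref{erg} then yield
$$\E^{\Q_1}\Lambda_1^s\le e^{sH_T(\beta)}\Big(\E^{\Q_1}e^{2s^2\int_0^T|y|^2dt}\Big)^{1/2}\le Ce^{sTh(\beta)+Cs^2\beta^2T}.$$
Since $\sqrt T\|M\|\le CTq(T)^{1/4}$, we obtain \eqref{hid}.
\end{proof}

The second estimate is useful on every horizon.

\begin{lemma}\label{L3}
A competitive $u$ satisfies $J(u)\ge U_T(\gamma)-CT\sqrt{\kappa(\gamma)}-C\cR$. If also $u\in\cU^a$, then $J(u)\ge U_T(\gamma)-CT/\sqrt N$.
\end{lemma}

\begin{proof}
Take $\beta=\gamma$. By \eqref{adj}, \eqref{apr} and \eqref{rep},
\begin{equation}\label{rep2}
J(u)\ge U_T(\gamma)-\frac{CT}{\sqrt N}+\frac1{N^2}\sum_{i,j}I_{ij},\qquad I_{ij}=\E^{\Q_i}\int_0^T\la\pi(t,\xi_i),\delta u_j\ra dt.
\end{equation}
The first assertion follows from the Cauchy--Schwarz inequality, \eqref{apr} and Lemma \ref{erg}(iii).

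Let $u\in\cU^a$. By \eqref{apr}, $|I_{ii}|\le CT\sqrt N$. It therefore suffices to show that
\begin{equation}\label{Iij}
|I_{ij}|\le\frac C{\sqrt N}\Big(T+\E^{\Q_i}\int_0^T|\delta u_j|^2dt\Big),\qquad i\ne j.
\end{equation}
Work under $\Q_i$ and put
$$\Sigma=\sum_{l\ne j}W_l,\qquad\widetilde\Sigma=\Sigma-\int_0^\cdot\theta_i^*dt,\qquad\widehat W=\tW_i-\frac{\widetilde\Sigma}{N-1}.$$
The control $\delta u_j$ is a functional of $(W_j,\Sigma)$. The processes $W_j,\widetilde\Sigma,\widehat W$ are independent Brownian motions with variance parameters $1$, $N-1$ and $1-\frac1{N-1}$.

Adding an adapted drift to a standard Brownian motion produces a law whose relative entropy is at most half the expected energy of the drift \cite[Proposition 1]{Lehec}. So the law of $(W_j,\Sigma,\widehat W)$ has relative entropy at most $H_T(\gamma)/(N-1)\le CT/N$ with respect to the law of $(W_j,\widetilde\Sigma,\widehat W)$.

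Let $d\hat\eta=b(t,\hat\eta)dt+\sigma d\widehat W$ with $\hat\eta(0)=0$. For deterministic $y\in L^2(0,T)$, the functional $\int_0^T\la\pi(t,\hat\eta),y\ra dt$ is odd in $\widehat W$. By \eqref{stab}, it is $C|y|_{L^2}$-Lipschitz in the Cameron--Martin directions. Gaussian concentration gives
$$\E^{\Q_i}\exp\int_0^T\big[r\la\pi(t,\hat\eta),y\ra-Cr^2|y|^2\big]dt\le1,\qquad r\in\R.$$
By independence, this remains true when $y$ is a functional of $(W_j,\widetilde\Sigma)$. The entropy inequality then yields
$$\E^{\Q_i}\int_0^T\big[r\la\pi(t,\hat\eta),\delta u_j\ra-Cr^2|\delta u_j|^2\big]dt\le\frac{CT}N.$$
Taking $r=\pm N^{-1/2}$ proves \eqref{Iij} with $\hat\eta$ in place of $\xi_i$.

Finally, let $dO=-Odt+\sigma d\widetilde\Sigma/(N-1)$ with $O(0)=0$. Then \eqref{stab} applies to $\xi_i-O$ and $\hat\eta$ with $|f|\le C|O|$. Hence $\E^{\Q_i}\int_0^T|\xi_i-\hat\eta|^2dt\le CT/N$, and \eqref{Iij} follows.
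\end{proof}

\subsection{Main results}

\begin{theorem}\label{T1}
Under {\rm(A1)--(A3)}, the following hold for all $N\ge N_0$ and $T\ge2$.

{\rm(i)} $|V^d-T\rho(\gamma)|+|V^a-T\rho(\gamma)|\le C\cR$.

{\rm(ii)} $V^c\ge T\max\big\{\Phi\big(\frac{\log N}T\big),\ \rho(\gamma)-C\sqrt{\kappa(\gamma)}\big\}-C\cR$.

{\rm(iii)} $V^c\le T\rho(\beta)+\lambda_\beta\log N+C\cR$ for every $\beta\in(0,\gamma]$ with $\gamma-\beta\le c_1\kappa(\beta)^2$.
\end{theorem}

\begin{proof}
Parts (i) and (iii), and the second bound in (ii), follow from Proposition \ref{up}, Lemma \ref{L3} and Lemma \ref{erg}(iii).

For the first bound in (ii), it suffices to consider competitive $u$, because $\Phi\le\rho(\gamma)$. Let $r=\sqrt{(\log T)/T}$, and let $K$ be a large constant. If $Th(\gamma)+K\gamma Tr\le\log N$, take $\beta=\gamma$. Otherwise choose $\beta\in(0,\gamma)$ with $Th(\beta)+K\beta Tr=\log N$. Since $\lambda_\gamma=0$ and $\lambda_\beta\beta\le1$, in both cases
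\begin{equation}\label{choice}
T\Phi\Big(\frac{\log N}T\Big)\le T\rho(\beta)+\lambda_\beta Th(\beta)+KTr.
\end{equation}
If $\beta\ge r/s_0$, apply \eqref{hid} with $s=r/\beta$. The exponent there is at most $(C-K/8)\log T$, so the last term is bounded for $K$ large. Thus $J(u)\ge T\rho(\beta)+\lambda_\beta Th(\beta)-C$, and \eqref{choice} gives the claim. If $\beta<r/s_0$, the right side of \eqref{choice} is at most $T\rho(0)+CTr$ by Lemma \ref{erg}(iii). The claim then follows from the last assertion of Lemma \ref{L2}.
\end{proof}

\begin{theorem}[Critical horizon]\label{T2}
Assume {\rm(A1)--(A3)} and put $\tau_c=1/h(\gamma)\in(0,\infty]$. Let $N\to\infty$, with $T=T_N\ge2$ and $T/\log N\to\tau\in[0,\infty]$.

{\rm(i)} If $\tau<\tau_c$, then $J(\tu^\gamma)-V^c=O(N^{-\nu})$ for some $\nu>0$ depending on $\tau$ and the model.

{\rm(ii)} If $\tau=\tau_c$ or $\kappa(\gamma)=0$, then $\tu^\gamma$ is asymptotically optimal.

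{\rm(iii)} If $\tau>\tau_c$ and $\kappa(\gamma)>0$, then $\liminf(V^a-V^c)/T>0$. Thus no sequence of decentralized strategies, of strategies in $\cU^a$, or of linear centralized strategies is asymptotically optimal.
\end{theorem}

\begin{proof}
(i) Apply \eqref{hid} with $\beta=\gamma$ and a small fixed $s$. Since $\tau h(\gamma)<1$ and $T=O(\log N)$, we get $V^c\ge U_T(\gamma)-O(N^{-\nu})$. Proposition \ref{up}(i) completes the proof.

(ii) By (i) we may assume $\tau\ge\tau_c$. Then $T\to\infty$ and $\cR/T\to0$. If $\tau=\tau_c$, Proposition \ref{P3} gives $\Phi(\frac{\log N}T)\to\Phi(h(\gamma))=\rho(\gamma)$. In both cases Theorem \ref{T1}(ii) gives $\liminf V^c/T\ge\rho(\gamma)$, and Proposition \ref{up}(i) applies.

(iii) By continuity there is $\beta\in(0,\gamma)$ with $h(\beta)>1/\tau$ and $\gamma-\beta\le c_1\kappa(\beta)^2$. Theorem \ref{T1}(i),(iii) and \eqref{tang} give
$$\liminf\frac{V^a-V^c}T\ge\rho(\gamma)-\rho(\beta)-\frac{\lambda_\beta}\tau\ge\lambda_\beta\Big(h(\beta)-\frac1\tau\Big)>0.$$
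Linear strategies are covered by Remark \ref{linear}.
\end{proof}

\begin{theorem}[Centralized value]\label{T3}
Assume {\rm(A1)--(A3)}.

{\rm(i)} If $\kappa(0)>0$, there is $\gamma_0>0$, independent of $G$, such that for $\gamma\le\gamma_0$, all $N\ge N_0$ and all $T\ge2$,
\begin{equation}\label{main}
\Big|\frac{V^c}T-\Phi\Big(\frac{\log N}T\Big)\Big|\le C\Big(\sqrt{\frac{\log T}T}+\frac1{\sqrt N}\Big).
\end{equation}
In particular,
$$\lim_{T\to\infty}\limsup_{N\to\infty}\Big|\frac{V^c}T-\rho(\gamma)\Big|=0,\qquad\lim_{N\to\infty}\limsup_{T\to\infty}\Big|\frac{V^c}T-\rho(0)\Big|=0,$$
and $\rho(0)<\rho(\gamma)$ whenever $h(\gamma)>0$.

{\rm(ii)} In case {\rm(A3)(b)}, if $\kappa(\gamma)>0$, there is $\tau_1>\tau_c$ such that \eqref{main} holds for $N\ge N_0$ and $2\le T\le\tau_1\log N$. Here $\gamma$ need not be small.
\end{theorem}

\begin{proof}
(i) The number $\kappa(0)$ does not depend on $G$, and $\kappa(\beta)\ge\kappa(0)-C\gamma$. So for small $\gamma_0$ the condition of Theorem \ref{T1}(iii) holds for every $\beta\in(0,\gamma]$. Together with Theorem \ref{T1}(ii), this proves \eqref{main}. The two limits follow from Proposition \ref{P3}. If $h(\gamma)>0$, then \eqref{tang} with $\beta$ close to $\beta'=\gamma$ gives $\rho(\gamma)>\rho(\beta)\ge\rho(0)$.

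(ii) The hypothesis forces $\sigma\ne0$, so $h(\beta)=\frac12\beta^2\E|\sigma^\top P_\beta\bar\eta|^2>0$ for $\beta>0$. Being analytic, nondecreasing and nonconstant, $h$ is strictly increasing. Choose $\beta_1\in(0,\gamma)$ such that the condition of Theorem \ref{T1}(iii) holds on $[\beta_1,\gamma]$, and put $\tau_1=1/h(\beta_1)>\tau_c$. If $T\le\tau_1\log N$, Proposition \ref{P3} shows that the infimum defining $\Phi(\frac{\log N}T)$ is attained in $[\beta_1,\gamma]$. Theorem \ref{T1} gives \eqref{main}.
\end{proof}

\begin{remark}
In the range of Theorem \ref{T3} and beyond the critical horizon, the planner lowers the effective risk parameter to a solution of $Th(\beta)=\log N$. In the entropic case, $\rho(\gamma)$ and $\Phi$ have the forms of the annealed and the quenched free energy of a random energy model with $N$ levels \cite{Derrida}.
\end{remark}

\begin{remark}
Take the scalar entropic model with $A=-1$, $B=\sigma=Q=1$ and $F<1$. Then $\gamma^*=2$ and
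$$P_\beta=\frac1{1+\sqrt{2-\beta}},\qquad\rho(\beta)=\frac{P_\beta}2,\qquad h(\beta)=\frac{\beta^2P_\beta^2}{4\sqrt{2-\beta}}.$$
For $\beta=\gamma=1$ one finds $\bar\pi(x)=\frac{F-2S}{2(2-F)}x$. So the critical horizon is $16\log N$ whenever $F\ne2S$, however weak the coupling is.
\end{remark}

\begin{remark}
The restriction on $\gamma$ in Theorem \ref{T3}{\rm(i)} cannot simply be dropped. In the model of Remark \ref{index}, the constants in Theorem \ref{T1} are uniform in $|s|\le1$, and $\kappa(\gamma)=O(s^2)$. Fix $G$ with $h(\gamma)>0$ and take $s\neq0$ small. Theorem \ref{T1}{\rm(ii)} then keeps $V^c/T$ away from $\rho(0)$ for all large $N$ and $T$.
\end{remark}

\section{Conclusion}

For identical agents with stable linear dynamics, even convex costs and convex radial generators satisfying (A1)--(A3), we have given a necessary and sufficient condition for decentralized strategies to be asymptotically socially optimal. Unless the coupling index vanishes, they are optimal exactly up to the horizon $(\log N)/h(\gamma)$, to leading order. For weak risk aversion and a nonzero index we have also found the centralized value on all horizons, and one broadcast signal attains it asymptotically.

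Two questions remain. For strong risk aversion and horizons far beyond the critical one, we have only the bounds of Theorem \ref{T1}. Also, the weights in \eqref{strat} come from a convex minimization, and we do not have a closed form for them.

\end{document}
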